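\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\ea}{\epsilon_{\mathrm{app}}}
\newcommand{\dd}{\mathrm{d}}

\title{Constrained MDPs without Cancellation across Initial States:\\ Tight Sample Complexity for General Parameterized Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Constrained Markov Decision Processes (CMDPs) whose constraint is imposed separately at each initial state, so that slack at one state cannot offset a violation at another. The learner must return a single general parameterized policy, and it may run at most $k$ rollouts from each sampled initial state. Suppose that the regularized saddle point is representable in classes of log-cardinality $\dd$ and is covered by a reference policy. We prove that the minimax sample complexity of an $\epsilon$ optimality gap and an $\epsilon$ violation is $\tilde\Theta(\dd\epsilon^{-4})$ for $k=1$, and $\tilde\Theta(\dd\max\{\epsilon^{-3}k^{-1/2},\epsilon^{-2}\})$ for every $k\geq2$. Thus the second rollout saves a factor $1/\epsilon$, while saving another such factor takes $k\approx\epsilon^{-2}$. For $k=1$, the last iterate of a primal-dual natural policy gradient method attains the $\epsilon^{-4}$ rate with an error floor of $\eb^{1/4}$, where $\eb$ is its approximation error. Both exponents are optimal. Without the representability assumption, no fixed $k$ permits consistent learning.
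\end{abstract}

\section{Introduction}

In a Constrained Markov Decision Process (CMDP), an agent maximizes its expected reward while keeping an expected cost within a budget. A dosing policy, for instance, should be effective while limiting the chance of toxicity. A language model should be helpful while limiting the chance of a harmful answer.

Classical primal-dual methods meet the budget only on average over their iterates, so an unsafe policy can be excused by an overly careful one. Last-iterate guarantees remove this cancellation. For general parameterized policies, \citet{mondal2026} obtain such a guarantee with $\tO(\epsilon^{-4})$ samples, up to an error floor of $\eb^{1/6}$, by regularizing both the policy and the multiplier.

A second cancellation survives their analysis, because the budget is also averaged over the initial state. A policy can be exactly feasible while exposing some patients to high risk and withholding treatment from others. This is often the reward-maximizing way to spend the budget. The remedy is one constraint for each initial state. The multiplier then becomes a function on a possibly infinite set, and most of the constraints belong to states that the learner never sees. We therefore ask the following.

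\begin{center}
\fbox{\parbox{0.9\linewidth}{How many samples does it take to learn one general parameterized policy whose violations cancel neither across iterations nor across initial states?}}
\end{center}

\subsection{Contribution and Challenges}

The answer depends on the number $k$ of rollouts allowed from one sampled initial state. A patient is treated once, whereas a prompt can be answered several times. Define
\begin{align}\label{eq:Nk}
N_1(\epsilon)=\epsilon^{-4},\qquad N_k(\epsilon)=\max\{\epsilon^{-3}k^{-1/2},\,\epsilon^{-2}\}\quad(k\geq2).
\end{align}
We show that $\dd N_k(\epsilon)$ rollouts are sufficient up to logarithms (Theorem \ref{thm:upper}) and necessary (Theorem \ref{thm:lower}), jointly in $\dd$, $\epsilon$ and $k$. The lower bound holds for fully adaptive learners, even with two actions, a complete log-linear class and a known optimal multiplier. Thus $\epsilon^{-4}$, which \citet{mondal2026} hoped to reduce for an averaged constraint, is the true rate of the present problem when $k=1$. An extension of their method attains it (Theorem \ref{thm:npg}).

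\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Result & Constraint & Sample Complexity & Error Floor\\ \hline
\citet{mondal2026} & Averaged & $\tO(\epsilon^{-4})$ & $\eb^{1/6}$\\ \hline
Theorem \ref{thm:npg} (NPG), $k=1$ & Per initial state & $\tO(\epsilon^{-4})$ & $\eb^{1/4}$\\ \hline
Theorem \ref{thm:upper}, $k=1$ & Per initial state & $\tO(\dd\epsilon^{-4})$ & $\ea^{1/4}$\\ \hline
Theorem \ref{thm:upper}, $k\geq2$ & Per initial state & $\tO(\dd\epsilon^{-3}k^{-1/2}+\dd\epsilon^{-2})$ & $\ea^{1/3}k^{-1/6}+\ea^{1/2}$\\ \hline
Lower bound, $k=1$ & Per initial state & $\Omega(\dd\epsilon^{-4})$ & $\eb^{1/4}$, $\ea^{1/4}$\\ \hline
Lower bound, $k\geq2$ & Per initial state & $\Omega(\dd\epsilon^{-3}k^{-1/2}+\dd\epsilon^{-2})$ & $-$\\ \hline
\end{tabular}
\caption{Guarantees for a single policy. The approximation errors $\eb$ and $\ea$ are defined in Assumptions \ref{as:npg} and \ref{as:real}. The first row concerns discounted CMDPs and measures $\eb$ only under the regularized optimal policy.}
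\end{table}

The main challenge is that a violation is a nonlinear function of a conditional mean, so a single rollout cannot measure it. For $k=1$, feasibility has to come from closeness to the regularized optimal policy. With regularization $\tau\approx\epsilon$, a sample of size $n$ locates that policy to within $1/(\tau\sqrt n)$. This gives the exponent $4$.

Two rollouts give an unbiased estimate of a squared residual, but estimating it to accuracy $\epsilon^2$ again costs $\epsilon^{-4}$. Our key observation is that the two sources of information multiply. Within the neighborhood selected by the regularizer, the noise in the squared residual is proportional to the radius of the neighborhood. It therefore drops to $1/(\tau n\sqrt k)$, which gives $\epsilon^{-3}k^{-1/2}$. Large groups of rollouts leave few distinct initial states in the sample, so we combine groups of all dyadic sizes.

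Theorem \ref{thm:upper} is a statistical result. Its estimator solves a nonconvex problem, and its constants depend on a bound on trajectory importance weights. Theorem \ref{thm:npg} has neither limitation, but it assumes a natural policy gradient (NPG) subroutine and gives only the $k=1$ rate.

\subsection{Related Works}

\noindent\textbf{Last-iterate guarantees:} The doubly regularized Lagrangian and its potential function are due to \citet{ding2023}. \citet{mondal2026} extended them to general parameterization, and our Lemma \ref{lem:rec} adapts their recursion. Other approaches use gradient domination \citep{montenegro2024}, augmented Lagrangians \citep{lu2026}, penalties \citep{wolf2026} or online exploration \citep{tran2026}. These works do not impose a separate constraint at each initial state. \citet{naskar2026} showed that uniform Fisher non-degeneracy, together with transferred compatibility, makes every policy in the class near-optimal. We do not assume Fisher non-degeneracy.

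\noindent\textbf{State-wise constraints:} \citet{haviv1996} pointed out that an averaged constraint couples states that are otherwise unrelated. \citet{ma2021} train a multiplier network to enforce state-wise constraints. We are not aware of minimax rates for such constraints under function approximation.

\noindent\textbf{Statistical tools:} We borrow the idea of assuming realizability of a \emph{regularized} saddle point from \citet{zhan2022}, who obtain an $\epsilon^{-6}$ rate for unconstrained offline learning. Double sampling goes back to \citet{baird1995}. Our violation is a nested expectation, for which the plug-in analysis of \citet{hu2020} uses $\tO(\epsilon^{-4})$ samples in groups of size $\epsilon^{-2}$. Dyadic group sizes are familiar from multilevel Monte Carlo \citep{giles2008}, which already suggests the endpoint $k\approx\epsilon^{-2}$ of \eqref{eq:Nk}. The lower bounds use Assouad's method \citep{tsybakov2009} and moment matching, as in \citet{tian2017}.

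\section{Notations}

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The norm and inner product of $L^2(\rho)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The Euclidean norm is $|\cdot|$.

\begin{table}[h]
\centering
\begin{tabular}{c|l}
Notation & Definition\\ \hline
$V_r^\pi(x),\,V_c^\pi(x)$ & Reward and cost values from the initial state $x$\\
$\Err(\pi)$ & Optimality gap plus violation, see \eqref{eq:err}\\
$\KL(\pi\|\pi')$ & KL divergence between the trajectory laws of $\pi$ and $\pi'$\\
$\pi_\tau,\,\lambda_\tau,\,\varsigma_\tau$ & Regularized optimal policy, multiplier and slack\\
$K_\pi$ & $\KL(\pi\|\pi_\tau)$\\
$w_\pi$ & Trajectory importance weight relative to the reference policy $\pi_0$
\end{tabular}
\caption{Principal notation.}
\end{table}

\section{Formulation}

Consider a CMDP with horizon $H$, a measurable state space, a finite action space and unknown transitions. A rollout $(s_h,a_h)_{h<H}$ starts at $s_0=x\sim\rho$. We let every state record its step index and its initial state, so that a Markov policy may depend on both. The returns are $R=\sum_hr(s_h,a_h)$ and $C=\sum_hc(s_h,a_h)$. We assume $r\geq0$, $R\leq1$ and $\sum_h|c(s_h,a_h)|\leq1$.

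Put $V_r^\pi(x)=\E_\pi[R|x]$, $V_c^\pi(x)=\E_\pi[C|x]$ and $J^\pi=\E_{x\sim\rho}V_r^\pi(x)$. The benchmark is
\[
J^*=\sup\{J^\pi:\ V_c^\pi(x)\geq0\text{ for every initial state }x\}.
\]
We measure a policy by
\begin{align}\label{eq:err}
\Err(\pi)=(J^*-J^\pi)_++\E_{x\sim\rho}\big[V_c^\pi(x)_-\big].
\end{align}
A bound on $\E[\Err(\hat\pi)]$ allows no cancellation, either across initial states or across runs of the learner.

A \emph{$k$-rollout learner} proceeds in rounds. In each round it either draws a new $x\sim\rho$, or returns to an earlier draw that it has used fewer than $k$ times. It then performs one rollout from that state. All its choices may be adaptive, and its sample complexity is the number of rollouts.

\begin{assumption}\label{as:slater}
There are a policy $\bar\pi$ and $c_{\mathrm{slat}}>0$ such that $V_c^{\bar\pi}(x)\geq c_{\mathrm{slat}}$ for all $x$.
\end{assumption}

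\section{Algorithm Design}

Fix a known reference policy with $\pi_0(a|s)\geq p_{\min}>0$. Set $D=H\log(1/p_{\min})$ and $\Lambda=2/c_{\mathrm{slat}}$. Throughout, $0<\tau\leq\min\{1/2,1/D\}$. For a multiplier function $\lambda\geq0$, define
\begin{align*}
\cL(\pi,\lambda)=J^\pi+\langle\lambda,V_c^\pi\rangle-\tau\KL(\pi\|\pi_0)+\frac\tau2\|\lambda\|^2 .
\end{align*}
When $\pi_0$ is uniform, the KL term is the usual entropy regularizer up to a constant.

\begin{lemma}\label{lem:saddle}
Under Assumption \ref{as:slater}, there are a policy $\pi_\tau$ and functions $\lambda_\tau\in[0,\Lambda]$ and $\varsigma_\tau\in[0,1]$ with $V_c^{\pi_\tau}=\varsigma_\tau-\tau\lambda_\tau$ and $\lambda_\tau\varsigma_\tau=0$, such that the following holds. With $\cL^*=\cL(\pi_\tau,\lambda_\tau)$, every policy $\pi$ and bounded $\lambda\geq0$ satisfy
\begin{align}\label{eq:id}
\cL(\pi,\lambda)-\cL^*=-\tau K_\pi+\langle\lambda-\lambda_\tau,V_c^\pi-V_c^{\pi_\tau}\rangle+\langle\lambda,\varsigma_\tau\rangle+\frac\tau2\|\lambda-\lambda_\tau\|^2 .
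\end{align}
Moreover, $\cL^*\geq J^*-\tau D$, $\|V_c^\pi-V_c^{\pi_\tau}\|^2\leq2K_\pi$, and
\begin{align}\label{eq:pinsker}
\Err(\pi)\leq\tau(D+\Lambda)+3\sqrt{\min\{\KL(\pi\|\pi_\tau),\KL(\pi_\tau\|\pi)\}} .
\end{align}
\end{lemma}

Our first algorithm drives $\KL(\pi_\tau\|\pi_\theta)$ down by NPG steps on a parameterized policy $\pi_\theta$. Its multiplier is $\lambda_\xi(x)=\xi\cdot\mathbf g(x)$, where $\mathbf g$ is a feature map and $\xi$ ranges over a closed convex set $\Xi$. We write $\mathcal P_\Xi$ for the projection onto $\Xi$.

\begin{algorithm}[h]
\caption{Primal-dual NPG with a multiplier function ($k=1$)}\label{alg:npg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tau,\eta,T$, a parameter $\theta_0$ with $\pi_{\theta_0}=\pi_0$, and $\xi_0\in\Xi$
\For{$t=0,\dots,T-1$}
\State Estimate an NPG direction $\omega_t$ for the reward $r_t=r+\lambda_{\xi_t}(x)\,c-\tau\log(\pi_{\theta_t}/\pi_0)$
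\State Run $\pi_{\theta_t}$ from a new $x\sim\rho$ and observe $C$
\State $\theta_{t+1}\gets\theta_t+\eta\omega_t$, \quad $\xi_{t+1}\gets\mathcal P_\Xi\big[\xi_t-\eta(C+\tau\lambda_{\xi_t}(x))\mathbf g(x)\big]$
\EndFor
\State \textbf{Output:} $\pi_{\theta_T}$
\end{algorithmic}
\end{algorithm}

Our second algorithm exploits repeated rollouts. Because $\lambda_\tau\varsigma_\tau=0$, the single function $u_\tau=\lambda_\tau-\varsigma_\tau$ encodes both the multiplier $(u_\tau)_+$ and the slack $(u_\tau)_-$. The algorithm takes a finite policy class $\Pi$ and a finite class $\cU$ of $[-1,\Lambda]$-valued functions of $x$, with $0\in\cU$. No linear or convex structure is needed. For a trajectory, write $w_\pi=\prod_h\pi(a_h|s_h)/\pi_0(a_h|s_h)$.

If $k\geq2$, let $M$ be the largest power of two not exceeding $\min\{k/2,\tau^{-2}\}$, and let $\cM=\{1,2,4,\dots,M\}$. If $k=1$, let $\cM=\emptyset$.

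\begin{algorithm}[h]
\caption{Multiscale augmented Lagrangian estimator (any $k$)}\label{alg:al}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tau,\Pi,\cU$, and a power of two $n\geq\tau^{-2}$
\State Run $\pi_0$ once from each of $n$ new initial states, and let $\hat\cL(\pi,\lambda)$ be the average of
\[
w_\pi\big(R+\lambda(x)C-\tau\log w_\pi\big)+\tfrac\tau2\lambda(x)^2
\]
\For{$m\in\cM$}
\State Draw $n/m$ new initial states $x_j$, and run two batches of $m$ rollouts of $\pi_0$ from each
\State Let $Z^1_j(\pi)$ and $Z^2_j(\pi)$ be the two batch averages of $w_\pi C$
\State $\hat U_m(\pi,u)\gets\frac mn\sum_j\big(Z_j^1(\pi)-u_-(x_j)\big)\big(Z_j^2(\pi)-u_-(x_j)\big)$
\EndFor
\State $\hat G(\pi)\gets\min_{u\in\cU}\hat\cL(\pi,u_+)$, \quad $\hat U(\pi,u)\gets\sum_{m\in\cM}\sqrt m\,\hat U_m(\pi,u)$
\State \textbf{Output:} $\hat\pi$, where $(\hat\pi,\hat u)$ maximizes $\hat G(\pi)-\hat U(\pi,u)$ over $\Pi\times\cU$
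\end{algorithmic}
\end{algorithm}

The weight $\sqrt m$ is chosen so that the policy-dependent noise of each penalty has the same order as that of $\hat\cL$.

\section{Convergence Analysis}

\subsection{The Last Iterate with One Rollout}

Let $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. Let $A_t$ be the advantage function of $\pi_{\theta_t}$ for the reward $r_t$, and let $\bar\omega_t$ be the mean of $\omega_t$ given the past. Define
\[
\mathcal E_t=\sum_h\big[A_t(s_h,a_h)-\psi_{\theta_t}(s_h,a_h)\cdot\bar\omega_t\big],\qquad e_t=\E_{\pi_\tau}[\mathcal E_t^2]+\E_{\pi_{\theta_t}}[\mathcal E_t^2].
\]

\begin{assumption}\label{as:npg}
(i) The score $\psi_\theta$ is bounded by $G$ and is $B$-Lipschitz in $\theta$.

(ii) The direction $\omega_t$ is computed from at most $n_0$ rollouts, each from a new initial state. It satisfies $\E|\omega_t|^2\leq W^2$ and $\E[e_t]\leq\eb$ for all $t$.

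(iii) We have $|\mathbf g|\leq1$, $\E_\rho[\mathbf g\mathbf g^\top]\succeq\mu I$ with $\mu>0$, and $\lambda_\xi\in[0,\Lambda]$ for $\xi\in\Xi$. Some $\lambda^\circ=\lambda_{\xi^\circ}$ with $\xi^\circ\in\Xi$ obeys $\|\lambda^\circ-\lambda_\tau\|^2+\langle\lambda^\circ,\varsigma_\tau\rangle\leq\eb$.
\end{assumption}

Part (ii) is a compatible approximation condition along the iterates, in the style of \citet{agarwal2021}. We impose it under the current policy as well as under $\pi_\tau$. Only the \emph{mean} of $\omega_t$ has to be accurate. As \citet{mondal2026} observed, a well-conditioned stochastic least-squares solver reaches an accurate mean in logarithmically many steps. \citet{naskar2026} obtain such conditioning from exploratory actions. Appendix \ref{app:lower} verifies the assumption on our hard instances with $n_0=1$.

Define $\Phi_t=\E\big[\KL(\pi_\tau\|\pi_{\theta_t})+\frac12|\xi_t-\xi^\circ|^2\big]$.

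\begin{lemma}\label{lem:rec}
Under Assumptions \ref{as:slater} and \ref{as:npg},
\[
\Phi_{t+1}\leq\Big(1-\frac{\eta\tau\mu}2\Big)\Phi_t+\frac{3\eta\eb}{\tau}+\frac{\eta^2}2\big[HBW^2+(1+\Lambda)^2\big].
\]
\end{lemma}

\begin{theorem}\label{thm:npg}
Let Assumptions \ref{as:slater} and \ref{as:npg} hold. Set $\eta=\tau^3$ and $T=\lceil4\mu^{-1}\tau^{-4}\log(1/\tau)\rceil$. Then Algorithm \ref{alg:npg} is a $1$-rollout learner, it uses at most $(n_0+1)T$ rollouts, and
\[
\E[\Err(\pi_{\theta_T})]=\cO\big(\tau+\sqrt{\eb}/\tau\big).
\]
The hidden constant is polynomial in $H,B,W,D,\Lambda$ and $1/\mu$.
\end{theorem}

If the assumptions hold at $\tau=\max\{\epsilon,\eb^{1/4}\}$, the error is $\cO(\epsilon+\eb^{1/4})$ after $\tO(n_0\epsilon^{-4})$ rollouts. The dual update tests only finitely many moments of $V_c^{\pi_\theta}$. Feasibility at individual states comes from the convergence of the policy itself.

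\subsection{Repeated Rollouts}

\begin{assumption}\label{as:real}
Every $\pi\in\Pi$ satisfies $w_\pi\leq\Gamma$. Some $\pi^\circ\in\Pi$ and $u^\circ\in\cU$ satisfy $K_{\pi^\circ}+\|u^\circ-u_\tau\|^2\leq\ea$.
\end{assumption}

Only one policy and one scalar function must be representable. Nothing is assumed about the value functions of other policies. The weight $w_\pi$ does not involve the transitions, so policies with large weights can be discarded in advance.

Let $\dd=1+\log(|\Pi||\cU|)$. Classes that are Lipschitz in a bounded parameter, such as neural networks, can be replaced by polynomially fine nets. Then $\dd$ is the number of parameters, up to logarithms.

From now on, $\tO$ hides factors polynomial in $\Gamma,\Lambda,D$ and $\log(\dd/\tau)$. The next two lemmas hold under the hypotheses of Theorem \ref{thm:upper} below, with $\Delta=1/N_k(\tau)\leq\tau^2$. The first says that the empirical Lagrangian retains the curvature in \eqref{eq:id}.

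\begin{lemma}\label{lem:lag}
With probability at least $1-\tau$, every $\pi\in\Pi$ satisfies
\begin{align}
\hat G(\pi)-\hat G(\pi^\circ)&\leq-\tfrac34\tau K_\pi+\tO(\Delta/\tau),\label{eq:G1}\\
\hat G(\pi)-\hat G(\pi^\circ)&\leq J^\pi-\cL^*+\tO(\tau).\label{eq:G2}
\end{align}
\end{lemma}

For a pair $(\pi,u)$, define the residual $f=V_c^\pi-u_-$, and let $f^\circ$ be the residual of $(\pi^\circ,u^\circ)$. Let $\|f\|_{(m)}^2$ be the average of $f^2$ over the initial states drawn at level $m$. Put $S(f)=\sum_{m\in\cM}\sqrt m\|f\|_{(m)}^2$. The second lemma says that this curvature absorbs the noise of the penalty, and that $S$ controls the violation.

\begin{lemma}\label{lem:pen}
Let $k\geq2$. With probability at least $1-\tau$, every $(\pi,u)\in\Pi\times\cU$ satisfies
\begin{align}
\hat U(\pi,u)-\hat U(\pi^\circ,u^\circ)&\geq\tfrac12S(f)-\tfrac32S(f^\circ)-\tfrac14\tau K_\pi-\tO(\Delta/\tau),\label{eq:U1}\\
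\E_\rho|f|&\leq\frac{3S(f)}{\tau\sqrt M}+\tO(\tau).\label{eq:U2}
\end{align}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:slater} and \ref{as:real} hold with $\ea\leq1/N_k(\tau)$. Let $n$ be the smallest power of two with $n\geq\dd N_k(\tau)$. Then Algorithm \ref{alg:al} is a $k$-rollout learner, it uses $\cO(\dd N_k(\tau)\log(1/\tau))$ rollouts, and $\E[\Err(\hat\pi)]=\tO(\tau)$.
\end{theorem}

\subsection{Matching Lower Bounds}

In each family below, the learner knows $\rho$, the reward and cost functions, and the function classes. Only the transitions are unknown. Assumption \ref{as:slater} holds with $c_{\mathrm{slat}}=1/4$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $0<\tau\leq\epsilon\leq1/128$, and let $d,k,n$ be positive integers. In (a) and (b), there are two actions, $H=3$ and $\pi_0$ is uniform.

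(a) Suppose $n\leq c_0\,d\,N_k(\epsilon)$. There is a family of CMDPs satisfying Assumption \ref{as:real} with $\ea=0$, $\Gamma=2$, $|\Pi|=2^d$ and $\cU=\{0,1/2\}$, such that every $k$-rollout learner using $n$ rollouts has $\E[\Err]>\epsilon$ on some member.

(b) There is a family satisfying Assumption \ref{as:real} with $\ea=(32\epsilon)^4$, $\Gamma=2$, $|\Pi|=2$ and $\cU=\{0,1/2\}$, such that every $1$-rollout learner using $n$ rollouts has $\E[\Err]>\epsilon$ on some member.

(c) There is a family in which one of two known policies is optimal and $0$ is an optimal unregularized multiplier, such that every $k$-rollout learner using $n$ rollouts has $\E[\Err]>4^{-k-1}$ on some member.

The family in (a) with $d=1$ and the family in (b) also satisfy Assumption \ref{as:npg}, with $\eb=\ea$ and universal $G,B,W,\mu,n_0$.
\end{theorem}

Apply Theorem \ref{thm:upper} with $\tau=\epsilon/\tO(1)$ and compare it with part (a). For bounded $\Gamma,\Lambda,D$, the minimax sample complexity under Assumption \ref{as:real} at this $\tau$ is $\tilde\Theta(\dd N_k(\epsilon))$. In particular, adaptivity does not improve the rate, since Algorithm \ref{alg:al} collects all of its data from $\pi_0$.

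Parts (a) and (b) show that neither the exponent $4$ nor the exponent $1/4$ in Theorem \ref{thm:npg} can be improved. In parts (b) and (c), $n$ is arbitrary. Hence part (c) shows that representing the \emph{unregularized} saddle point is not enough for any fixed $k$.

\section{Conclusions}

We determined the cost of removing cancellation across initial states when the regularized saddle point is representable and covered. It is $\epsilon^{-4}$ with one rollout per initial state and $\epsilon^{-3}$ with two. It then falls as $k^{-1/2}$ until it reaches $\epsilon^{-2}$. We do not know whether a gradient method can attain the rates for $k\geq2$, or whether those rates survive without trajectory-level coverage. The optimal error floor for $k\geq2$ is also open.

\appendix

\section{Proof of Lemma \ref{lem:saddle}}\label{app:saddle}

For a scalar $l\geq0$, run the soft Bellman recursion backward from the terminal value $0$:
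\[
Q_l(s,a)=r(s,a)+l\,c(s,a)+\E[V_l(s')|s,a],\qquad V_l(s)=\tau\log\sum_a\pi_0(a|s)e^{Q_l(s,a)/\tau}.
\]
Let $\pi^l=\pi_0e^{(Q_l-V_l)/\tau}$, and let $\KL_x$ denote the trajectory divergence given $x$. Summing $\tau\log(\pi^l/\pi_0)=Q_l-V_l$ along a rollout of any $\pi$ and taking expectations gives
\begin{align}\label{eq:soft}
V_r^\pi(x)+lV_c^\pi(x)-\tau\KL_x(\pi\|\pi_0)=V_l(x)-\tau\KL_x(\pi\|\pi^l).
\end{align}
Thus $V_l(x)$ is a maximum of affine functions of $l$, and is convex. Differentiating the recursion gives $\partial_lV_l(x)=V_c^{\pi^l}(x)$.

Let $\lambda_\tau(x)$ be the unique minimizer of $V_l(x)+\tau l^2/2$ over $l\geq0$. Let $\pi_\tau$ follow $\pi^{\lambda_\tau(x)}$ from $x$. The first-order condition says that $\varsigma_\tau=V_c^{\pi_\tau}+\tau\lambda_\tau$ is nonnegative and that $\lambda_\tau\varsigma_\tau=0$. In particular, $\varsigma_\tau\leq1$. Since $\KL_x(\pi\|\pi_0)\leq D$ for every $\pi$, \eqref{eq:soft} applied to $\bar\pi$ gives
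\[
\lambda_\tau(x)c_{\mathrm{slat}}-\tau D\leq V_{\lambda_\tau(x)}(x)\leq V_0(x)\leq1 .
\]
Hence $\lambda_\tau\leq\Lambda$.

By \eqref{eq:soft}, $\cL(\pi,\lambda_\tau)=\cL^*-\tau K_\pi$. Expanding the quadratic,
\[
\cL(\pi,\lambda)-\cL(\pi,\lambda_\tau)=\langle\lambda-\lambda_\tau,V_c^\pi+\tau\lambda_\tau\rangle+\tfrac\tau2\|\lambda-\lambda_\tau\|^2 .
\]
Substituting $\tau\lambda_\tau=\varsigma_\tau-V_c^{\pi_\tau}$ proves \eqref{eq:id}.

Every feasible $\pi$ satisfies $\cL^*\geq\cL(\pi,\lambda_\tau)\geq J^\pi-\tau D$, so $\cL^*\geq J^*-\tau D$. Also,
\[
\cL^*=J^{\pi_\tau}-\tfrac\tau2\|\lambda_\tau\|^2-\tau\KL(\pi_\tau\|\pi_0)\leq J^{\pi_\tau}.
\]
Together with $V_c^{\pi_\tau}\geq-\tau\Lambda$, this gives $\Err(\pi_\tau)\leq\tau(D+\Lambda)$. Finally, Pinsker's inequality gives $|V_c^\pi(x)-V_c^{\pi_\tau}(x)|^2\leq2\KL_x$ and $|V_r^\pi(x)-V_r^{\pi_\tau}(x)|^2\leq\KL_x/2$, with the divergence between $\pi$ and $\pi_\tau$ taken in either order. Averaging over $x$ yields the remaining claims. \qed

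\section{Proof of Lemma \ref{lem:rec} and Theorem \ref{thm:npg}}

Write $\pi=\pi_{\theta_t}$, $\lambda=\lambda_{\xi_t}$ and $\kappa_t=\KL(\pi_\tau\|\pi_{\theta_t})$. Let $\E_t$ denote expectation given the past.

\noindent\textbf{Step 1 (primal).} Since the score is Lipschitz,
\[
\E_t[\kappa_{t+1}]\leq\kappa_t-\eta\E_{\pi_\tau}\Big[\sum_hA_t(s_h,a_h)\Big]+\eta\E_{\pi_\tau}[\mathcal E_t]+\frac{HB\eta^2}2\E_t|\omega_t|^2 .
\]
The expected sum of advantages telescopes to the difference between the values of $\pi_\tau$ and $\pi$ for the reward $r_t$. This difference equals $\cL(\pi_\tau,\lambda)-\cL(\pi,\lambda)+\tau\kappa_t$.

Advantages and scores are centered under $\pi$, so $\E_\pi[\mathcal E_t]=0$. Let $p$ and $q$ be the trajectory densities of $\pi_\tau$ and $\pi$. Factor $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$, and recall that $\int(\sqrt p-\sqrt q)^2\leq\kappa_t$. The Cauchy--Schwarz inequality gives
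\[
\E_{\pi_\tau}[\mathcal E_t]=\int(p-q)\mathcal E_t\leq\sqrt{2\kappa_te_t}\leq\frac\tau2\kappa_t+\frac{e_t}\tau .
\]

\noindent\textbf{Step 2 (dual).} The projection is nonexpansive, so
\[
\tfrac12\E_t|\xi_{t+1}-\xi^\circ|^2\leq\tfrac12|\xi_t-\xi^\circ|^2-\eta\langle\lambda-\lambda^\circ,V_c^\pi+\tau\lambda\rangle+\tfrac12\eta^2(1+\Lambda)^2 .
\]
The inner product equals $\cL(\pi,\lambda)-\cL(\pi,\lambda^\circ)+\frac\tau2\|\lambda-\lambda^\circ\|^2$. Moreover, $\|\lambda-\lambda^\circ\|^2\geq\mu|\xi_t-\xi^\circ|^2$.

\noindent\textbf{Step 3.} Adding the two steps leaves the term $\eta[\cL(\pi,\lambda^\circ)-\cL(\pi_\tau,\lambda)]$. By \eqref{eq:id}, $\cL(\pi_\tau,\lambda)\geq\cL^*$ and
\[
\cL(\pi,\lambda^\circ)-\cL^*\leq-\tau K_\pi+\sqrt{2\eb K_\pi}+\eb\leq2\eb/\tau .
\]
Taking expectations and using $\mu\leq1$ proves Lemma \ref{lem:rec}.

We have $\Phi_0\leq D+\Lambda^2/(2\mu)$. Unrolling the recursion with the stated $\eta$ and $T$ gives
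\[
\Phi_T\leq\tau^2\Phi_0+\frac{6\eb}{\mu\tau^2}+\frac{\tau^2}\mu\big[HBW^2+(1+\Lambda)^2\big].
\]
Theorem \ref{thm:npg} follows from \eqref{eq:pinsker} and Jensen's inequality. \qed

\section{Proof of Lemma \ref{lem:lag}}

Here and in the next appendix, each concentration bound is combined with a union bound over $\Pi\times\cU$ and the levels. This costs a factor $\ell=\cO(\dd+\log(1/\tau))$, and $\ell/n=\tO(\Delta)$.

Put $\lambda^\circ=u^\circ_+$, so that $\|\lambda^\circ-\lambda_\tau\|^2\leq\Delta$. Wherever $\lambda^\circ$ and $\varsigma_\tau$ are both positive, $u^\circ-u_\tau=\lambda^\circ+\varsigma_\tau$. Hence $\langle\lambda^\circ,\varsigma_\tau\rangle\leq\Delta$ as well. The triangle inequality for the Hellinger distance, taken through $\pi_\tau$, gives
\begin{align}\label{eq:hel}
\E_{\pi_0}(\sqrt{w_\pi}-\sqrt{w_{\pi^\circ}})^2\leq2K_\pi+2\Delta .
\end{align}

The summand of $\hat\cL$ is a bounded Lipschitz function of $(\sqrt{w_\pi},\lambda(x))\in[0,\sqrt\Gamma]\times[0,\Lambda]$, with constants polynomial in $\Gamma$ and $\Lambda$. Let $z_0=(\hat\cL-\cL)(\pi^\circ,\lambda^\circ)$. By Bernstein's inequality and \eqref{eq:hel}, the following hold with probability at least $1-\tau$, for all $\pi\in\Pi$ and all $\lambda=u_+$ with $u\in\cU$. First, $|(\hat\cL-\cL)(\pi,\lambda)|\leq\tO(\sqrt\Delta)\leq\tO(\tau)$. Second,
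\begin{align*}
|(\hat\cL-\cL)(\pi,\lambda)-z_0|&\leq\tO\Big(\sqrt{\Delta(K_\pi+\|\lambda-\lambda_\tau\|^2)}+\Delta\Big)\\
&\leq\frac\tau8\big(K_\pi+\|\lambda-\lambda_\tau\|^2\big)+\tO(\Delta/\tau).
\end{align*}
Combine the second bound with \eqref{eq:id} and $K_{\pi^\circ}\leq\Delta$. For every such $\lambda$ and $\pi$,
\begin{align*}
\hat\cL(\pi^\circ,\lambda)-\cL^*-z_0&\geq\tfrac38\tau\|\lambda-\lambda_\tau\|^2-\sqrt{2\Delta}\,\|\lambda-\lambda_\tau\|-\tO(\Delta/\tau)\geq-\tO(\Delta/\tau),\\
\hat\cL(\pi,\lambda^\circ)-\cL^*-z_0&\leq-\tfrac78\tau K_\pi+\sqrt{2\Delta K_\pi}+\tO(\Delta/\tau)\leq-\tfrac34\tau K_\pi+\tO(\Delta/\tau).
\end{align*}
The first line bounds $\hat G(\pi^\circ)$ from below, and the second bounds $\hat G(\pi)$ from above. This proves \eqref{eq:G1}.

The first line also gives $\hat G(\pi^\circ)\geq\cL^*-\tO(\tau)$. Since $0\in\cU$, we have $\hat G(\pi)\leq\cL(\pi,0)+\tO(\tau)\leq J^\pi+\tO(\tau)$. This proves \eqref{eq:G2}. \qed

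\section{Proof of Lemma \ref{lem:pen}}

\textbf{Step 1.} Fix $m$ and $(\pi,u)$. For $i=1,2$, let $\delta^i_j=Z^i_j(\pi)-V_c^\pi(x_j)$. Given $x_j$, these two variables are independent, centered and sub-Gaussian with variance proxy $\Gamma^2/m$. We have
\[
\hat U_m(\pi,u)=\|f\|_{(m)}^2+\frac mn\sum_jf(x_j)(\delta_j^1+\delta_j^2)+\frac mn\sum_j\delta_j^1\delta_j^2 .
\]
Given the initial states, the middle term is sub-Gaussian with variance proxy $2\Gamma^2\|f\|_{(m)}^2/n$. With the required probability, its absolute value is therefore at most
\[
\tO(\sqrt\Delta)\|f\|_{(m)}\leq\tfrac12\|f\|^2_{(m)}+\tO(\Delta).
\]

\noindent\textbf{Step 2.} Let $\bar\delta_j^i$ be the corresponding variables for $\pi^\circ$, and define
\[
Y_j=\delta_j^1\delta_j^2-\bar\delta_j^1\bar\delta_j^2=(\delta^1_j-\bar\delta_j^1)\delta_j^2+\bar\delta_j^1(\delta_j^2-\bar\delta_j^2).
\]
The $Y_j$ are i.i.d.\ and centered. By \eqref{eq:hel},
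\[
\E(\delta^i_j-\bar\delta^i_j)^2\leq\E_{\pi_0}(w_\pi-w_{\pi^\circ})^2/m\leq8\Gamma(K_\pi+\Delta)/m .
\]
Conditional independence then gives $\E Y_j^2\leq32\Gamma^3(K_\pi+\Delta)/m^2$. Products of sub-Gaussian variables are sub-exponential, so $\E e^{|Y_j|/b}\leq2$ for some $b=\cO(\Gamma^2/m)$. Lemma \ref{lem:bern} with $N=n/m$ yields
\[
\sqrt m\,\Big|\frac mn\sum_jY_j\Big|\leq\tO\big(\sqrt{\Delta K_\pi}+\sqrt m\,\Delta\big).
\]
There are logarithmically many levels, and $\sqrt m\leq1/\tau$. Hence the sum of these bounds over $\cM$ is at most $\frac14\tau K_\pi+\tO(\Delta/\tau)$. Together with Step 1, applied to both $f$ and $f^\circ$, this proves \eqref{eq:U1}.

\noindent\textbf{Step 3.} Let $t_m=\tau\sqrt{M/m}$, so that $t_M=\tau$ and $t_{m/2}=\sqrt2\,t_m$. Pointwise,
\[
|f|\leq\tau+\sqrt2\sum_{m\in\cM,\,m\geq2}t_m\mathbf 1\{|f|>t_m\}+f^2/t_1 .
\]
By Bernstein's inequality, the mean of a $[0,4]$-valued variable is at most twice its average over $N$ samples, plus $\cO(\ell/N)$. Since $|f|\leq2$, we obtain
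\[
\rho(|f|>t_m)\leq2\|f\|_{(m)}^2/t_m^2+\tO(m\Delta),\qquad\|f\|^2\leq2\|f\|_{(1)}^2+\tO(\Delta).
\]
Substitute these into the pointwise bound, and note that $1/t_m=\sqrt m/(\tau\sqrt M)$. The empirical terms sum to at most $3S(f)/(\tau\sqrt M)$. The remainders are $\tO(\tau)$, because $t_mm\Delta\leq\tau M\Delta\leq\tau$ and $\Delta/t_1\leq\tau$. This proves \eqref{eq:U2}. \qed

\section{Proof of Theorem \ref{thm:upper}}

The algorithm uses $n(1+2|\cM|)$ rollouts, and at most $k$ of them from any draw. Since $\Err\leq2$, the failure events of Lemmas \ref{lem:lag} and \ref{lem:pen} add at most $4\tau$ to the expected error. We work outside them. By the choice of $(\hat\pi,\hat u)$,
\begin{align}\label{eq:basic}
\hat U(\hat\pi,\hat u)-\hat U(\pi^\circ,u^\circ)\leq\hat G(\hat\pi)-\hat G(\pi^\circ).
\end{align}

If $k=1$, the left side vanishes. Then \eqref{eq:G1} gives $K_{\hat\pi}=\tO(\Delta/\tau^2)=\tO(\tau^2)$, and \eqref{eq:pinsker} completes the proof.

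Let $k\geq2$, and let $\hat f$ be the residual of $(\hat\pi,\hat u)$. The choice of $M$ gives $\Delta\leq2\tau^3\sqrt M$. From \eqref{eq:G1}, \eqref{eq:U1} and \eqref{eq:basic},
\begin{align}\label{eq:main}
\tau K_{\hat\pi}+S(\hat f)\leq3S(f^\circ)+\tO(\tau^2\sqrt M).
\end{align}
Since $\hat u_-\geq0$, we have $(V_c^{\hat\pi})_-\leq|\hat f|$. Thus \eqref{eq:U2} and \eqref{eq:main} give
\[
\E_\rho\big[(V_c^{\hat\pi})_-\big]\leq\frac{9S(f^\circ)}{\tau\sqrt M}+\tO(\tau).
\]
Next, combine \eqref{eq:G2}, \eqref{eq:U1} and \eqref{eq:basic} with $\cL^*\geq J^*-\tau D$. Using \eqref{eq:main} and $\tau\sqrt M\leq1$,
\[
J^*-J^{\hat\pi}\leq\tfrac32S(f^\circ)+\tfrac14\tau K_{\hat\pi}+\tO(\tau)\leq3S(f^\circ)+\tO(\tau).
\]
It remains to bound $S(f^\circ)$. We have
\[
f^\circ=(V_c^{\pi^\circ}-V_c^{\pi_\tau})+(\varsigma_\tau-u^\circ_-)-\tau\lambda_\tau ,
\]
so $\|f^\circ\|\leq(3+\Lambda)\tau$. Therefore $\E[S(f^\circ)]=\sum_m\sqrt m\|f^\circ\|^2=\tO(\tau^2\sqrt M)$. Taking expectations in the two bounds above proves the theorem. \qed

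\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Hidden Labels}

In each family, $\rho$ is uniform on a large finite set of size $X$. Every initial state carries a hidden label that determines its transitions. We draw the labels independently from a prior. For any feasible policy $\tilde\pi$, the error $\Err(\pi)$ is at least the mean, over a test state $x\sim\rho$, of
\[
\mathrm{loss}(x)=V_r^{\tilde\pi}(x)-V_r^\pi(x)+V_c^\pi(x)_-\in[-1,2].
\]
The learner's draws and the test state are distinct with probability at least $1-(n+1)^2/X$. We may therefore analyze the ideal experiment in which every draw, and the test state, receives a fresh label. This changes the expected loss by $\cO(n^2/X)$, which is negligible for large $X$. A lower bound averaged over the prior then holds for some member of the family.

\subsection{The Construction for (a) and (b)}

Let $\kappa=32\epsilon\leq1/4$. Only the action $a\in\{\pm1\}$ at the middle step has any effect. The middle state shows an angle $\phi$ and a sign $z$. The last state records $a$, $z$ and a random sign $y$, whose law does not depend on $a$. All reward and cost is paid there:
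\[
R=\tfrac12+\tfrac14a(y-z),\qquad C=\tfrac12(az-\tau).
\]
Playing $a=z$ gives $C\geq1/4$, which verifies Assumption \ref{as:slater}. The policy $\pi^l$ of Appendix \ref{app:saddle} is uniform at the first and last steps, so its weight is at most $2$. At the middle step,
\begin{align}\label{eq:logit}
\pi^l(a|s)\propto\exp\Big(\frac a\tau\Big[\frac{\E[y|s]}4+\frac z2\Big(l-\frac12\Big)\Big]\Big).
\end{align}
For any policy, put $F(x)=\E[az|x]$, so that $V_c=(F-\tau)/2$. A positive root $l$ of
\begin{align}\label{eq:root}
\tfrac12F^{\pi^l}(x)+\tau(l-\tfrac12)=0
\end{align}
equals $\lambda_\tau(x)$, and then $\varsigma_\tau(x)=0$.

Suppose some policy has $F\equiv0$ and $\E[ay|x]=\gamma(x)$. Replacing its action by $z$ with probability $\tau$ gives a feasible $\tilde\pi$ with $V_r^{\tilde\pi}\geq\frac12+\frac14\gamma-\tau$. Since $F+2F_-=|F|$, every policy then satisfies
\begin{align}\label{eq:loss}
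\mathrm{loss}(x)\geq\tfrac14\big(\gamma(x)-\E[ay|x]+|F(x)|\big)-\tau .
\end{align}
Below, $\E_0$ is the expectation for uniform $(\phi,z)$. The function $\bar a(\phi,z)\in[-1,1]$ is the mean action of the learner's output policy when started from the test state.

\subsection{Proof of (a)}

Split the initial states into $d$ equal visible blocks. Block $i$ has an unknown sign $v_i$, and the hidden label of an initial state is a uniform sign $\chi$. Fix $\sigma\in[\kappa,1/2]$, to be chosen later. Let $\beta=\kappa/\sigma$, and choose $\alpha\in(0,\pi/2]$ with $\sin\alpha=\beta$.

In a block with sign $v$, the pair $(\phi,z)$ has density $1+\sigma\chi q_v$ with respect to the uniform law, where
\[
q_v(\phi,z)=z\sin(\phi-v\alpha),\qquad\text{and}\qquad\E[y|\phi,z]=\kappa\cos(\phi-v\alpha).
\]

\noindent\textbf{Step 1 (assumptions).} By symmetry, any policy whose mean action is a function of $\cos(\phi-v\alpha)$ has $F=0$ for both values of $\chi$. By \eqref{eq:logit} and \eqref{eq:root}, $u_\tau\equiv1/2$. Moreover, $\pi_\tau$ depends on the instance only through $(v_1,\dots,v_d)$. Let $\Pi$ consist of these $2^d$ policies. Then $\ea=0$.

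\noindent\textbf{Step 2 (separation).} The policy $a=\operatorname{sign}\cos(\phi-v\alpha)$ has $F=0$ and $\gamma=2\kappa/\pi$. The learner's policy has $F=\E_0[\bar az]+\sigma\chi\E_0[\bar a\sin(\phi-v\alpha)]$. Averaging \eqref{eq:loss} over the test label $\chi$ gives a loss of at least $L_v-\tau$, where
\[
L_v=\frac\kappa4\Big(\frac2\pi-\E_0[\bar a\cos(\phi-v\alpha)]\Big)+\frac\sigma4\big|\E_0[\bar a\sin(\phi-v\alpha)]\big|\geq0 .
\]
Let $p=|\E_0[\bar a\cos\phi]|$. The cosine moments for $v=\pm1$ sum to at most $2p$, and the two sine moments differ by $2\beta p$. Hence
\begin{align}\label{eq:sep}
L_1+L_{-1}\geq\frac\kappa\pi-\frac{\kappa p}2+\frac{\sigma\beta p}2=\frac\kappa\pi .
\end{align}

\noindent\textbf{Step 3 (information).} Let $P$ be the law of the learner's transcript for a given sign vector. Let $P^{(i)}$ be the law after the sign $v=v_i$ is flipped, and let $n_i$ count the rollouts in block $i$. We claim that if $\sigma^2k\leq1$, then
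\begin{align}\label{eq:info}
\KL(P\|P^{(i)})\leq I\,\E_P[n_i],\qquad I=6\kappa^2\beta^2+114(k-1)\sigma^4\beta^2 .
\end{align}
We apply the chain rule and bound each conditional divergence by the $\chi^2$ divergence. The two possible means of $y$ differ by at most $2\kappa\beta$. So $y$ contributes at most $4\kappa^2\beta^2/(1-\kappa^2)\leq6\kappa^2\beta^2$ per rollout in block $i$.

For $(\phi,z)$, consider one draw in block $i$. Let $Z_v$ be the sum of $\operatorname{artanh}(\sigma q_v)$ over its earlier rollouts. Under the sign $v$, the posterior mean of its label is $\tanh Z_v$. Its next observation therefore has density $1+\sigma\tanh(Z_v)q_v\geq1/2$. We have $\E_0(q_v-q_{-v})^2=2\beta^2$ and $\E_0q_{-v}^2=1/2$, so the conditional divergence is at most
\begin{align}\label{eq:cond}
2\sigma^2\E_0\big(\tanh(Z_v)q_v-\tanh(Z_{-v})q_{-v}\big)^2\leq2\sigma^2\big[4\beta^2Z_v^2+(Z_v-Z_{-v})^2\big].
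\end{align}
This vanishes at the first rollout of the draw.

The increments of $Z_v$ are bounded by $b=4\sigma/3$, and those of $Z_v-Z_{-v}$ by $b=8\sigma\beta/3$. Each increment is odd in $z$, so it has $\E_0$-mean zero. Its conditional mean under $P$ is therefore at most $\sigma b$ in absolute value.

Let $T\leq k$ be the total number of rollouts that the draw receives, with $T=0$ if the draw does not occur in block $i$. Split either sum, taken over the first $\min\{j,T\}$ rollouts, into a martingale and a drift. The choice of which draw to use is predictable. Hence the second moment of the sum is at most
\[
2b^2\E[T]+2\sigma^2b^2\E[T^2]\leq4b^2\E[T].
\]
Summing \eqref{eq:cond} over $j=1,\dots,k-1$ gives at most $\frac{1024}9(k-1)\sigma^4\beta^2\E[T]$. Summing over the draws proves \eqref{eq:info}.

For arbitrary $k$, we can instead reveal the label of each draw to the learner. Then $(\phi,z)$ contributes at most $4\sigma^2\beta^2=4\kappa^2$ per rollout. So \eqref{eq:info} also holds with $I=10\kappa^2$, without any condition on $k$.

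Now choose $\sigma$ as follows.
\begin{itemize}
\item If $k=1$, take $\sigma=1/2$. Then $I=24\kappa^4$.
\item If $2\leq k\leq\kappa^{-2}$, take $\sigma^2=\kappa/\sqrt k$. Then $\kappa\leq\sigma\leq1/2$, $\sigma^2k\leq1$ and $I\leq120\kappa^3\sqrt k$.
\item If $k>\kappa^{-2}$, take $\sigma=1/2$ and $I=10\kappa^2$.
\end{itemize}
In each case $I\leq1/(2c_0N_k(\epsilon))$ for a universal $c_0>0$.

\noindent\textbf{Step 4.} We have $\sum_in_i\leq n$. By Pinsker's and Jensen's inequalities, the total variation distance between $P$ and $P^{(i)}$, averaged over $i$, is at most $\sqrt{nI/(2d)}\leq1/2$. Average over the sign vectors and the block of the test state, and pair each vector with its flip in that block. By \eqref{eq:sep} and $L_{\pm1}\geq0$, the expected loss is at least
\[
\frac\kappa{2\pi}\cdot\frac12-\tau\geq\Big(\frac8\pi-1\Big)\epsilon>\epsilon .
\]

\subsection{Proof of (b)}

There is now a single unknown sign $v$, and the hidden label is a uniform angle $\bar\phi$. Choose $\alpha\in(0,\pi/12]$ with $\sin2\alpha=2\kappa$. The sign $z$ is uniform, $\phi=\bar\phi+zv\alpha$, and $\E[y|\phi,z]=\kappa\cos\phi$. With a fresh label, $(\phi,z)$ is uniform. The transcript of a $1$-rollout learner therefore has the same law for $v=\pm1$.

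The bracket in \eqref{eq:logit} takes the same value for both $z$ at $l_0=\frac12+\frac\kappa2v\sin\alpha\sin\bar\phi$. Hence $F^{\pi^{l_0}}=0$. Both terms of \eqref{eq:root} increase with $l$, so its root lies between $1/2$ and $l_0$. Since $\sin\alpha\leq2\kappa$, we get $|u_\tau-\frac12|\leq\kappa^2$.

Given $v$, the middle state determines $\bar\phi$. So, on reachable states, $\pi_\tau$ agrees with one of two known policies. Thus Assumption \ref{as:real} holds with $\ea=\kappa^4$.

The policy $a=\operatorname{sign}\cos\bar\phi$ has $F=0$, and its $\gamma$ has mean $2\kappa\cos(\alpha)/\pi$. For the learner's policy, let $p_z$ be the mean of $\bar a(\phi,z)e^{\mathrm i\phi}$ over a uniform $\phi$, and let $p=\max_z|p_z|$. Averaging over the test label gives $\E[ay]\leq\kappa p$ and
\[
\E|F|\geq\big|\E[Fe^{\mathrm i\bar\phi}]\big|=\tfrac12\big|p_1e^{-2\mathrm iv\alpha}-p_{-1}\big|=\tfrac12\big|p_1-p_{-1}e^{2\mathrm iv\alpha}\big| .
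\]
By the triangle inequality, the average of this bound over $v=\pm1$ is at least $\frac12p\sin2\alpha=\kappa p$. By \eqref{eq:loss}, the expected loss is at least $\kappa\cos(\alpha)/(2\pi)-\tau>\epsilon$.

\subsection{Verification of Assumption \ref{as:npg}}

Use the log-linear policy with features $a(\cos\phi,\sin\phi,z)$ at the middle step and zero features elsewhere. Its score is bounded and Lipschitz. Take $\theta_0=0$, $\mathbf g\equiv1$, $\Xi=[0,\Lambda]$ and $\xi^\circ=1/2$. Part (iii) then holds with $\eb=\ea$.

In (a) with $d=1$, use one rollout to form
\[
\omega_t=\big(\tfrac12y\cos\phi,\ \tfrac12y\sin\phi,\ \tfrac12\xi_t-\tfrac14\big)-\tau\theta_t .
\]
The angle $\phi$ is uniform under either label. So the first two entries of the triple have mean $\frac\kappa4(\cos v\alpha,\sin v\alpha)$. In (b), replace these two entries by the known values $(\kappa/4,0)$.

In both cases $\psi_{\theta_t}\cdot\bar\omega_t=A_t$ at the middle step, and both sides vanish at the other steps. Hence $e_t=0$. Finally, $\tau\theta_{t+1}$ is a convex combination of $\tau\theta_t$ and the bounded triple. So $|\omega_t|$ is bounded by a universal constant.

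\subsection{Proof of (c)}

There are three actions at the initial state. Action $3$ gives reward $0$ and cost $1$. Action $j\in\{1,2\}$ gives reward $1$ and leads to a cost of $\pm1$ with mean $m_j$. The hidden label is $(m_1,m_2)$.

Let $\mathsf B\sim\mathrm{Binomial}(k+1,1/2)$. Let $\nu$ and $\nu'$ be the laws of $(\mathsf B-1)/k$ given that $\mathsf B$ is odd and even, respectively. Their first $k$ moments agree, since the $(k+1)$th finite difference of a polynomial of degree at most $k$ is zero.

Consider the two priors $\nu\otimes\nu'$ and $\nu'\otimes\nu$. The likelihood of the observations from one draw is a polynomial of degree at most $k$ in $(m_1,m_2)$. Hence the two priors give the same law to the transcript. Since $\nu$ is supported on $[0,1]$, always playing action $1$ is optimal under the first prior, and always playing action $2$ is optimal under the second. In both cases $J^*=1$, so $0$ is an optimal unregularized multiplier.

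Let $(p_1,p_2,p_3)$ be the learner's action probabilities at the test state. Its loss is always at least $p_3$. Under the first prior, the label is $(0,-1/k)$ with probability $(k+1)4^{-k}$. The loss is then $p_3+(p_2/k-p_3)_+\geq p_2/k$. So the mean loss is at least $4^{-k}\max\{p_2,p_3\}$.

Symmetrically, the mean loss is at least $4^{-k}\max\{p_1,p_3\}$ under the second prior. The average of the two bounds is at least $4^{-k}/3>4^{-k-1}$. \qed

\section{Auxiliary Lemma}

\begin{lemma}\label{lem:bern}
Let $Y_1,\dots,Y_N$ be i.i.d.\ and centered, with $\E e^{|Y_1|/b}\leq2$. Let $n\geq3$. With probability at least $1-2e^{-\ell}$,
\[
\Big|\frac1N\sum_jY_j\Big|\leq\sqrt{\frac{2\ell\,(\E Y_1^2+16b^2/n)}N}+\frac{2b\,\ell\log n}N .
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality \citep[Theorem 2.10]{blm2013}. If $\E|Y_1|^p\leq\frac{p!}2vt^{p-2}$ for all integers $p\geq2$, then the deviation is at most $\sqrt{2v\ell/N}+t\ell/N$ with the stated probability.

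Take $t=2b\log n$. On the event $|Y_1|>t$,
\[
|Y_1|^p\leq p!(2b)^pe^{|Y_1|/(2b)}\leq p!(2b)^pe^{|Y_1|/b}/n .
\]
Hence $\E|Y_1|^p\leq t^{p-2}\E Y_1^2+2p!(2b)^p/n$. Since $2b\leq t$, the moment condition holds with $v=\E Y_1^2+16b^2/n$.
\end{proof}

\end{document}
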